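# Profile Weighted Least Squares for Longitudinal Data: A Short Proof of a Corrected Limit Theorem

Claude

*Autonomous unpublished manuscript*

Inference in varying-coefficient partially linear models for longitudinal data relies on the asymptotic normality of the profile weighted least squares estimator, stated as Theorem 1 by Fan, Huang, and Li (2007). Two counterexamples show that this theorem is false as printed. A corrected expansion is proved under the original smoothness, moment, and bandwidth conditions, for a bounded kernel, bounded weights, and errors with mean 0 and bounded variance given all covariates of the subject. It contains a bias term and a second noise term, and the published expansion holds exactly when the first is negligible and the second vanishes. The proof transposes the smoothing matrix, so that the errors are never smoothed. Its main ingredients are one application of Bernstein's inequality and elementary variance bounds.

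KEY WORDS: Local linear regression; Profile weighted least squares; Smoothing matrix; Varying-coefficient model; Working correlation.

## 1. INTRODUCTION

Weighting by a working covariance matrix is a standard way to gain precision from repeated measurements. When part of the mean is fitted by smoothing, the weights interact with the smoother, and a limit theorem must account for this. Fan, Huang, and Li (2007), hereafter FHL, studied the model

$$y(t)=x(t)^\top\alpha(t)+z(t)^\top\beta_0+\varepsilon(t),\qquad t\in[0,T],\tag{1}$$

with $\alpha(t)\in\mathbb R^p$ and $\beta_0\in\mathbb R^q$. Their main theorem asserts that the profile weighted least squares estimator of $\beta_0$ is root-$n$ normal, with a stated sandwich covariance, for general weights and without undersmoothing. It extends work of Fan and Huang (2005) on independent observations. The proof imports a uniform convergence rate, splits the criterion into three parts, bounds two of them by calculations that are not shown, and applies the convexity lemma.

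Our aim is a simple and complete proof. The printed statement cannot be proved, because it is false. We prove the expansion that does hold over the whole bandwidth range of FHL, and we deduce a necessary and sufficient condition for their conclusion. We use their conditions 1–5 and sampling scheme. In addition, we take the kernel and weights to be bounded, and we read the error assumptions as conditional on all covariates of a subject. The counterexamples satisfy these requirements too.

The idea is short. The estimator is linear in the errors, with coefficients $(I-S)^\top W(I-S)Z$ that depend only on the design. It suffices to find the mean square limit of these coefficients, and no rate is needed. Both $S$ and $S^\top$ converge to the same projection $\Pi$, so the limit is $(I-\Pi)W(I-\Pi)Z$. The published formula lacks the left-hand factor $I-\Pi$.

The closest earlier finding is that of Lin and Carroll (2001). In partially linear models for clustered data, they showed that profile kernel estimators can fail to be root-$n$ consistent unless one undersmooths or assumes working independence; see also Hu, Wang, and Carroll (2004). Our first counterexample is an instance of this phenomenon in model (1). The extra noise term is a first-step adjustment of the kind described by Newey (1994). Working with the closed form conditionally on the design goes back at least to Speckman (1988). It is also the usual route for series estimators, whose smoothers are exact projections (Cheng, Honda, and Li 2016; Cattaneo, Jansson, and Newey 2018). We carry that style of argument over to the local linear smoother under the weak moment conditions of FHL.

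Section 2 defines the estimator and its population counterpart. Section 3 states the results, Section 4 gives the counterexamples, and Section 5 discusses scope. The conditions and the proofs of the theorems appear in the Appendix.

## 2. ESTIMATION OF REGRESSION COEFFICIENTS

There are $n$ independent and identically distributed subjects. A generic subject has $J$ observations, with $0<EJ<\infty$. Given $J$, the times $t_1,\dots,t_J$ are independent with density $f$. Write $x_j=x(t_j)$ and $z_j=z(t_j)$, and call $D=(J;\,t_j,x_j,z_j,\ j\le J)$ the subject's design. The letters $a,b$ index observations in the pooled sample. Put

$$G(t)=Ex(t)x(t)^\top,\qquad \Psi(t)=Ex(t)z(t)^\top,\qquad \Gamma=G^{-1}\Psi,\qquad Q=E(J)fG.$$

### 2.1 The Estimator

Let $K_h(\cdot)=K(\cdot/h)/h$ and $\Phi(t,s)=(I_p,\ h^{-1}(s-t)I_p)^\top$, and define

$$M_n(t)=\frac1n\sum_bK_h(t_b-t)\,\Phi(t,t_b)x_bx_b^\top\Phi(t,t_b)^\top,$$

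$$\kappa_n(t,s)=K_h(s-t)\,(I_p,0)M_n(t)^{-1}\Phi(t,s).$$

The local linear smoothing matrix has entries $S_{ab}=n^{-1}x_a^\top\kappa_n(t_a,t_b)x_b$. The weight matrix $W$ is block diagonal, with blocks $W_i=\{w(t_{ij},t_{ik})\}_{j,k}$ for a deterministic function $w$.

Stack the data as $y=m+Z\beta_0+\varepsilon$, where $m_a=x_a^\top\alpha(t_a)$. Write $\langle v,v'\rangle_n=n^{-1}v^\top v'$, with associated norm $\|\cdot\|_n$, and set

$$L=(I-S)^\top W(I-S),\qquad A_n=\langle Z,LZ\rangle_n.$$

The estimator of FHL is $\hat\beta=A_n^{-1}\langle Z,Ly\rangle_n$. Because $L$ is symmetric,

$$A_n(\hat\beta-\beta_0)=\langle LZ,\varepsilon\rangle_n+\langle Z,Lm\rangle_n.\tag{2}$$

### 2.2 The Population Smoother

Let $\mathcal H$ be the Hilbert space of square-integrable functions $v=v(D)\in\mathbb R^J$, with $\langle v,v'\rangle=Ev^\top v'$ and norm $\|\cdot\|$. We also write $v$ for the stacked vector with blocks $v_i=v(D_i)$, so that $E\|v\|_n^2=\|v\|^2$. Matrices such as $Z$ are treated column by column.

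For $g\in L^2([0,T];\mathbb R^p)$, let $[g]\in\mathcal H$ have entries $x_j^\top g(t_j)$. Since $\|[g]\|^2=\int g^\top Qg$, these elements form a closed subspace. Let $\Pi$ be the orthogonal projection onto it, and write $\Pi v=[g_v]$. In particular, $\Pi Z=[\Gamma]$.

Define $\kappa$ in the same way as $\kappa_n$, with $M(t)=EM_n(t)$ in place of $M_n(t)$. Let primes refer to an independent subject, and let $E'$ average over that subject. The population smoother and its adjoint are

$$(\mathcal Sv)_j=x_j^\top E'\sum_k\kappa(t_j,t_k')x_k'v_k',\qquad(\mathcal S^*v)_j=x_j^\top E'\sum_k\kappa(t_k',t_j)^\top x_k'v_k'.\tag{3}$$

Each component of these expectations is an inner product of $v$ with some $[g]$. We may therefore replace $v$ by $\Pi v$, which gives

$$\mathcal Sv=\Big[\int\kappa(\cdot,s)Q(s)g_v(s)\,ds\Big],\qquad\mathcal S^*v=\Big[\int\kappa(s,\cdot)^\top Q(s)g_v(s)\,ds\Big].\tag{4}$$

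## 3. SAMPLING PROPERTIES

Let $U=Z-\Pi Z$. Its rows are $u(t_j)^\top$, where $u(t)=z(t)-\Gamma(t)^\top x(t)$. Put

$$A=EU_1^\top W_1U_1,\qquad B=\operatorname{cov}(U_1^\top W_1\varepsilon_1),$$

$$\Sigma_n=\langle U,WU\rangle_n,\qquad\xi_n=\langle U,W\varepsilon\rangle_n.$$

Theorem 1 of FHL asserts that, under conditions 1–5 and for positive definite $A$,

$$\sqrt n(\hat\beta-\beta_0)=\sqrt n\,\Sigma_n^{-1}\xi_n+o_P(1)\xrightarrow{\mathcal L}N(0,A^{-1}BA^{-1}).\tag{5}$$

The correct expansion involves two more quantities,

$$V=\Pi WU\qquad\text{and}\qquad b_h=\langle(I-\mathcal S)Z,\ W(I-\mathcal S)m\rangle.$$

The vector $b_h$ is nonrandom. To compute $V$, note that $Ex(t)u(t)^\top=0$. Only pairs of distinct observations then contribute to $\langle[g],WU\rangle$, so

$$\langle[g],WU\rangle=E\{J(J-1)\}\iint g(t)^\top w(t,s)E\{x(t)u(s)^\top\}f(s)f(t)\,ds\,dt.$$

Hence $V=[\Delta]$, where

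$$\Delta(t)=\frac{E\{J(J-1)\}}{EJ}\,G(t)^{-1}\int w(t,s)\,E\{x(t)u(s)^\top\}f(s)\,ds.\tag{6}$$

**Theorem 1.** Assume conditions 1–5 and (C1)–(C3) of the Appendix, and let $A$ be positive definite. Then $\hat\beta$ exists with probability tending to 1, $A_n\to A$ in probability, and

$$\sqrt n\,(\hat\beta-\beta_0-A_n^{-1}b_h)=\frac{A^{-1}}{\sqrt n}\sum_{i=1}^n(W_iU_i-V_i)^\top\varepsilon_i+o_P(1)\xrightarrow{\mathcal L}N(0,A^{-1}B_*A^{-1}),$$

where $B_*=\operatorname{cov}\{(W_1U_1-V_1)^\top\varepsilon_1\}$.

The next theorem gives the size of the bias and determines when (5) is true. Write $\mu_2=\int s^2K(s)\,ds$, and let dots denote derivatives.

**Theorem 2.** Under the assumptions of Theorem 1, the following statements hold.

(a) The bias satisfies

$$b_h=-\frac{\mu_2h^2}{2}\int\Delta(t)^\top Q(t)\ddot\alpha(t)\,dt+o(h^2).$$

If $\Delta=0$, then $b_h=o(h^3)$. If, in addition, $\Gamma$ has a Lipschitz derivative, then $b_h=O(h^4)$.

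(b) Statement (5) holds if and only if $V_1^\top\varepsilon_1=0$ almost surely and $\sqrt n\,b_h\to0$. In particular, it holds if $\Delta=0$ and either $nh^6=O(1)$ or $\Gamma$ has a Lipschitz derivative.

By (6), $\Delta=0$ in each of the following cases:

- The weights are those of working independence.
- The covariate $x(t)$ is constant within each subject, as in the partially linear model $x\equiv1$.
- More generally, $Ex(t)u(s)^\top=0$ for $s\ne t$. This holds, for example, when $x$ contains an intercept and the covariates at different visits are independent.

In these cases (5) is valid at the usual bandwidth $h\asymp n^{-1/5}$ with no extra smoothness.

## 4. COUNTEREXAMPLES

Each requirement in Theorem 2(b) can fail while the other holds. In both examples, $f$ is uniform, $K$ is the uniform density on $[-1,1]$, and the errors are independent $N(0,1)$ variables, independent of the design. All assumptions of Theorem 1 are met, and $w$ is positive and positive definite, as FHL require.

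### 4.1 Covariates Correlated Over Time

Take $T=\pi$, $J=2$, and exchangeable weights with $w(t,t)=1$ and $w(t,s)=1/2$ for $s\ne t$. For independent standard normal $\zeta_1,\zeta_2$, let

$$x(t)=\zeta_1\cos t+\zeta_2\sin t,\qquad z(t)=-\zeta_1\sin t+\zeta_2\cos t.$$

Then $Ex(t)z(s)=\sin(t-s)$ and $Ez(t)z(s)=\cos(t-s)$. Thus $G=1$, $\Psi=0$, $Q=2/\pi$, and

$$\Delta(t)=\frac1{2\pi}\int_0^\pi\sin(t-s)\,ds=-\frac{\cos t}{\pi}.$$

Since $E\cos(t_1-t_2)=4/\pi^2$ and $V$ is an orthogonal projection of $WU$,

$$A=2+\frac4{\pi^2},\qquad B=\|WU\|^2=\frac52+\frac8{\pi^2},\qquad B_*=B-\|V\|^2=\frac52+\frac7{\pi^2}.$$

If $\alpha\equiv0$, then $b_h=0$ and the limiting variance is $B_*/A^2\neq B/A^2$. So (5) fails for every admissible bandwidth.

If $\alpha(t)=\cos t$, then $b_h=-\mu_2h^2/(2\pi)+o(h^2)$. With $h=n^{-1/5}$, it follows that $\sqrt n(\hat\beta-\beta_0)\to-\infty$ in probability.

### 4.2 Large Bandwidths

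Take $T=2\pi$, $J=1$, $x\equiv1$, and $w\equiv1$, so that $\Delta=0$. Let $z(t)=\Gamma(t)+\zeta$ with $\zeta$ standard normal, and let

$$\Gamma(t)=\sum_{k\ge0}2^{-5k/4}\cos(2^kt),\qquad\alpha(t)=\sum_{k\ge0}2^{-9k/4}\cos(2^kt).$$

Then $\Gamma\in C^1$, $\alpha\in C^2$, and $A=1$.

On $[h,2\pi-h]$, the operator $\mathcal S$ acts on these functions as convolution with $K_h$. On the two boundary strips, the smoothing residuals of $\Gamma$ and $\alpha$ are $O(h)$ and $O(h^2)$. This holds both for $\mathcal S$ (see the proof of Theorem 2) and for periodic convolution. Parseval's identity therefore gives

$$b_h=\frac12\sum_{k\ge0}2^{-7k/2}\Big\{1-\frac{\sin(2^kh)}{2^kh}\Big\}^2+O(h^4).$$

The term with $1\le2^kh<2$ shows that $b_h\ge ch^{7/2}$ for some $c>0$ and all small $h$. The bandwidth $h=n^{-2/15}$ satisfies condition 2, yet $\sqrt n\,b_h\ge cn^{1/30}$. Hence $\sqrt n(\hat\beta-\beta_0)\to+\infty$ in probability.

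## 5. DISCUSSION

The argument of FHL fails at their display (A.5), which asserts that two remainder terms are $o_P(n^{-1/2})$. One of them contains $\langle U,WS\varepsilon\rangle_n=\langle S^\top WU,\varepsilon\rangle_n$. By Lemma A.3(b), this equals $\langle V,\varepsilon\rangle_n+o_P(n^{-1/2})$, which is in general of exact order $n^{-1/2}$. Their covariance formula (11) likewise omits a factor $I-S$ in front of $\varepsilon$. Their matrix inequality (12) is correct, but it compares the matrices $A^{-1}BA^{-1}$, which need not be the limiting covariances.

The present proof needs no convergence rate for $\hat\alpha$ or for the smoothed $Z$. It also uses no convexity lemma, covering argument, or theory of $U$-statistics. Beyond standard limit theorems and textbook real analysis, its only external input is Bernstein's inequality.

Like FHL, we treat deterministic weights. We do not cover unbounded kernels or weights, or errors that are centered only given the covariates at the same visit. Under that weaker centering, $\xi_n$ need not have mean 0 when $W$ is not diagonal, a difficulty identified by Pepe and Anderson (1994).

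## APPENDIX: CONDITIONS AND PROOFS

Conditions 1–5 are those of FHL, with the moments in condition 4 required only on average over time. We write $|\cdot|$ for the Euclidean or Frobenius norm.

1. On $[0,T]$, $f$ is Lipschitz and has a positive lower bound. The kernel $K$ is a compactly supported symmetric density.
2. $nh^8\to0$ and $nh^2/(\log n)^3\to\infty$.
3. $G$ and $\Psi$ are Lipschitz.
4. The moment-generating function of $J$ is finite, and $\int\{E|x(t)|^4+E|z(t)|^2\}f(t)\,dt<\infty$.
5. $\alpha$ is twice continuously differentiable.

We use three further assumptions. The first is implicit in the setting of FHL. The second fixes the reading of their error model. The boundedness in the third is not in their list.

- (C1) The number and times of the visits are independent of the covariate processes, and $G(t)$ is nonsingular for every $t$.
- (C2) $E(\varepsilon_{ij}\mid D_i)=0$, and $E(\varepsilon_{ij}^2\mid D_i)$ is bounded by a constant.
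- (C3) $K$ is bounded, and $w$ is bounded and symmetric.

### Preliminaries

Rescale $h$ so that $K$ is supported in $[-1,1]$, and let $C$ denote constants that do not depend on $n$. The operator norms of $W_i$ and $\operatorname{cov}(\varepsilon_i\mid D_i)$ are at most $CJ_i$. To absorb these factors, let $\Lambda$ multiply each subject's block by $J^2$, and put

$$\rho_j=J^2|x_j|,\qquad\omega^2=\sum_{j\le J}\rho_j^2,\qquad\delta=\frac{\log n}{h\sqrt n}.$$

Condition 2 gives $\delta\to0$ and $\sqrt n\,h^2\delta=h\log n\to0$.

All moments of $J$ are finite, so conditioning on $J$ gives $\|\Lambda Z\|<\infty$ and $\|\Lambda[g]\|^2\le C\int|g|^2$. In particular, $\|\Lambda\Pi v\|\le C\|v\|$, the columns of $WU$ lie in $\mathcal H$, and $B$ and $B_*$ are finite. Moreover,

$$E\omega^4<\infty,\qquad\sup_tE\Big\{\omega^2\sum_jK_h(t_j-t)\Big\}\le C.\tag{A.1}$$

The first bound follows from $\omega^4\le J^9\sum_j|x_j|^4$, and the second from $E(\omega^2\mid J,t_1,\dots,t_J)\le CJ^5$. The event $\Omega_n=\{\max_i\omega_i^4\le n\}$ has probability tending to 1, because $nP(\omega^4>n)\to0$.

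**Lemma A.1.** For $h\le T/2$, we have $|M(t)^{-1}|\le C$, and hence $|\kappa(t,s)|\le CK_h(s-t)$. For each $v\in\mathcal H$,

$$\|\Lambda(\mathcal Sv-\Pi v)\|+\|\Lambda(\mathcal S^*v-\Pi v)\|\to0.$$

*Proof.* The function $Q$ is Lipschitz and uniformly positive definite, and

$$M(t)=\int_{\{s:\,t+hs\in[0,T]\}}K(s)\begin{pmatrix}1&s\\s&s^2\end{pmatrix}\otimes Q(t+hs)\,ds.$$

The range of integration contains $[0,1]$ or $[-1,0]$. On either interval the $2\times2$ moment matrix of $K$ is positive definite. This proves the first claim.

For $t\in[h,T-h]$, we have $M(t)=\operatorname{diag}(1,\mu_2)\otimes Q(t)+O(h)$. So for $t\in[2h,T-2h]$, both $\kappa(t,s)Q(s)$ and $\kappa(s,t)^\top Q(s)$ equal $K_h(s-t)\{I_p+O(h)\}$. Extend $g_v$ by 0 outside $[0,T]$. Each integral in (4) then differs from $(K_h*g_v)(t)$ by at most

$$C\{h+1(t\notin[2h,T-2h])\}\,(K_h*|g_v|)(t).$$

Since $K_h*g\to g$ in $L^2$ for every $g\in L^2$, both integrals converge to $g_v$ in $L^2[0,T]$. ∎

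**Lemma A.2.** Let $F(D,t)$, possibly depending on $n$, satisfy $|F(D,t)|\le C\omega^2/h$, and put $\bar F(t)=EF(D,t)$. Then

$$\max_a\Big|\frac1n\sum_{k=1}^nF(D_k,t_a)-\bar F(t_a)\Big|=O_P(\delta).$$

*Proof.* We may take $F$ to be scalar. Let $Y_k(t)=hF(D_k,t)1(\omega_k^4\le n)$. The truncation has no effect on $\Omega_n$, and it changes the mean of $hF$ by at most $CE\omega^4/\sqrt n$. Also, $|Y_k(t)|\le C\sqrt n$ and $EY_k(t)^2\le C$.

Bernstein's inequality states that a sum of independent centered variables, each bounded by $c$ and with total variance at most $\nu$, exceeds $y$ in absolute value with probability at most $2\exp\{-y^2/(2\nu+2cy/3)\}$. For a large constant $\lambda$ and every $i$ and $t$, it yields

$$P\Big(\Big|\sum_{k\ne i}\{Y_k(t)-EY_k(t)\}\Big|>\lambda\sqrt n\log n\Big)\le2n^{-2}.$$

Apply this conditionally on $D_i$ at each $t=t_{ij}$, and sum over $i$ and $j$. The total probability is at most $2E(J)/n$. The omitted term $k=i$ is at most $C\sqrt n$. Dividing by $nh$ completes the proof. ∎

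By Lemma A.2, $\max_a|M_n(t_a)-M(t_a)|=O_P(\delta)$. With Lemma A.1, this shows that $S$ exists with probability tending to 1 and that, uniformly in $a$ and $b$,

$$|\kappa_n(t_a,t_b)-\kappa(t_a,t_b)|\le O_P(\delta)K_h(t_b-t_a).\tag{A.2}$$

Next we use Schur's test. The matrix with entries $H_{ab}=n^{-1}K_h(t_b-t_a)\rho_a\rho_b$ is symmetric. Insert $2\rho_a\rho_b|c_ac_b|\le\rho_b^2c_a^2+\rho_a^2c_b^2$ into its quadratic form. Lemma A.2 and (A.1) then give

$$\|H\|_{\rm op}\le\max_a\frac1n\sum_bK_h(t_b-t_a)\rho_b^2=O_P(1).\tag{A.3}$$

Let $\bar S_{ab}=n^{-1}x_a^\top\kappa(t_a,t_b)x_b$. Entrywise comparison with $H$ shows that

$$\|\Lambda S\Lambda\|_{\rm op}=O_P(1),\qquad\|\Lambda(S-\bar S)\Lambda\|_{\rm op}=O_P(\delta).\tag{A.4}$$

These bounds also hold for the transposes. Since $\Lambda\ge I$, either factor $\Lambda$ may be dropped or replaced by a smaller power.

**Lemma A.3.**

(a) If $v\in\mathcal H$, possibly depending on $n$, satisfies $E\{(1+\omega^2)|v|^2\}\le C$, then

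$$\|\Lambda(Sv-\mathcal Sv)\|_n+\|\Lambda(S^\top v-\mathcal S^*v)\|_n=O_P(\delta).$$

(b) For each fixed $v\in\mathcal H$,

$$\|\Lambda(Sv-\Pi v)\|_n+\|\Lambda(S^\top v-\Pi v)\|_n=o_P(1).$$

*Proof.* We treat $S$. The proof for $S^\top$ is the same, with $\kappa(s,t)^\top$ in place of $\kappa(t,s)$.

(a) By (A.4), we may replace $S$ by $\bar S$. The $i$th block of $\Lambda\bar Sv$ is $n^{-1}\sum_kY_{ik}$, where the contribution $Y_{ik}$ of subject $k$ depends only on $(D_i,D_k)$ and satisfies

$$|Y_{ik}|\le Ch^{-1}\omega_i\omega_k|v_k|.$$

Given $D_i$, the terms with $k\ne i$ are independent, and by (3) their mean is $\bar Y_i=(\Lambda\mathcal Sv)_i$. Also, $E|\bar Y_i|^2\le E|Y_{12}|^2\le C/h^2$. The $i$th block of $\Lambda(\bar Sv-\mathcal Sv)$ is

$$\frac1n\sum_{k\ne i}(Y_{ik}-\bar Y_i)-\frac1n\bar Y_i+\frac1nY_{ii}.$$

The first two terms have second moments at most $C/(nh^2)$. On $\Omega_n$, the third is at most $C|v_i|/(h\sqrt n)$. Markov's inequality gives (a).

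(b) For $v^c=v\,1(\omega\le c)$ with $c$ fixed, the claim follows from (a) and Lemma A.1. The remainder contributes at most

$$\|\Lambda S\|_{\rm op}\|v-v^c\|_n+\|\Lambda\Pi(v-v^c)\|_n.$$

The operator norm is $O_P(1)$ and does not involve $c$. Both empirical norms have mean square at most $C\|v-v^c\|^2$, which tends to 0 as $c\to\infty$. ∎

### Proof of Theorem 1

We treat the two terms of (2) in turn.

*The noise term.* Since $Z=U+\Pi Z$,

$$e:=LZ-(WU-V)=(I-S^\top)W(\Pi Z-SZ)+(\Pi WU-S^\top WU).$$

By (A.4) and $\|W_i\|_{\rm op}\le CJ_i$, the matrix $\Lambda^{1/4}(I-S^\top)W\Lambda^{-1}$ has operator norm $O_P(1)$. Lemma A.3(b), applied to $Z$ and $WU$, therefore gives $\|\Lambda^{1/4}e\|_n=o_P(1)$. By the law of large numbers,

$$A_n=\langle Z,WU-V\rangle_n+o_P(1)\xrightarrow{P}\langle Z,(I-\Pi)WU\rangle=A.$$

The matrix $e$ depends only on the designs, so (C2) gives

$$E\{n|\langle e,\varepsilon\rangle_n|^2\mid D_1,\dots,D_n\}\le C\|\Lambda^{1/4}e\|_n^2=o_P(1).$$

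Consequently,

$$\langle LZ,\varepsilon\rangle_n=\langle WU-V,\varepsilon\rangle_n+o_P(n^{-1/2}).\tag{A.5}$$

*The bias term.* An affine function $\ell$ can be written as $\ell(s)=\Phi(t,s)^\top(\ell(t)^\top,h\dot\ell^\top)^\top$. The definitions of $M_n$ and $M$ then give

$$\frac1n\sum_b\kappa_n(t,t_b)x_bx_b^\top\ell(t_b)=\ell(t)=\int\kappa(t,s)Q(s)\ell(s)\,ds.\tag{A.6}$$

Let $R=m-\mathcal Sm$ and $r(t,s)=\alpha(s)-\alpha(t)-(s-t)\dot\alpha(t)$. By (A.6),

$$(m-Sm)_a=-x_a^\top\frac1n\sum_b\kappa_n(t_a,t_b)x_bx_b^\top r(t_a,t_b),\qquad R_a=-x_a^\top\int\kappa(t_a,s)Q(s)r(t_a,s)\,ds.\tag{A.7}$$

Here $|r(t,s)|\le Ch^2$ for $|s-t|\le h$. Thus $|R_a|\le Ch^2|x_a|$, and $|WR|\le Ch^2\omega$ for each subject.

In the average in (A.7), replace $\kappa_n$ by $\kappa$ using (A.2) and (A.3). Then apply Lemma A.2 with $F(D,t)=h^{-2}\sum_j\kappa(t,t_j)x_jx_j^\top r(t,t_j)$. This gives, uniformly in $a$,

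$$|(m-Sm-R)_a|\le O_P(h^2\delta)\,|x_a|.$$

Put $d=(I-\mathcal S^*)WR$, so that

$$Lm-d=(I-S^\top)W(m-Sm-R)+(\mathcal S^*WR-S^\top WR).$$

By (A.4), and by Lemma A.3(a) applied to $h^{-2}WR$,

$$\|Lm-d\|_n=O_P(h^2\delta)=o_P(n^{-1/2}).$$

It remains to consider $\langle Z,d\rangle_n$, an average of independent terms with mean $\langle Z,d\rangle=b_h$. By (3) and (A.1), $|(\mathcal S^*WR)_j|\le Ch^2|x_j|$, and so $|d_i|\le Ch^2\omega_i$.

On $\Omega_n$, we may replace $Z_i^\top d_i$ by $Z_i^\top d_i1(\omega_i^4\le n)$. The latter has second moment at most $Ch^4\sqrt n$. Its mean differs from $b_h$ by at most $Ch^2n^{-1/4}E(|Z_1|\omega_1^2)$, and this expectation is finite by the Cauchy–Schwarz inequality. Since $nh^8\to0$,

$$\langle Z,Lm\rangle_n=b_h+O_P(h^2n^{-1/4})+o_P(n^{-1/2})=b_h+o_P(n^{-1/2}).\tag{A.8}$$

Substitute (A.5) and (A.8) into (2). The central limit theorem and Slutsky's lemma complete the proof. ∎

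### Proof of Theorem 2

(a) By (4), $\mathcal SU=0$ and $\Pi R=R$. Hence

$$b_h=\langle V,R\rangle+\langle(I-\mathcal S)[\Gamma],\,WR\rangle.\tag{A.9}$$

The function $h^{-2}\int\kappa(t,s)Q(s)r(t,s)\,ds$ is uniformly bounded. At each interior $t$ it tends to $\mu_2\ddot\alpha(t)/2$, because $\kappa(t,s)Q(s)=K_h(s-t)\{I_p+O(h)\}$ there. By (A.7) and dominated convergence,

$$\langle V,R\rangle=-\frac{\mu_2h^2}2\int\Delta^\top Q\ddot\alpha+o(h^2).$$

This term is exactly 0 when $\Delta=0$.

By (A.6), $(I-\mathcal S)[\Gamma]=-[\gamma_h]$, where

$$\gamma_h(t)=\int\kappa(t,s)Q(s)\{\Gamma(s)-\Gamma(t)\}\,ds.$$

Since $\Gamma$ is Lipschitz, $\gamma_h=O(h)$ uniformly, and $\Gamma$ is differentiable at almost every $t$. At such $t$, (A.6) lets us subtract $(s-t)\dot\Gamma(t)$ inside the braces, so $\gamma_h(t)=o(h)$. Dominated convergence gives $\|[\gamma_h]\|=o(h)$. If $\dot\Gamma$ is Lipschitz, the same subtraction gives $\|[\gamma_h]\|=O(h^2)$.

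As $\|WR\|=O(h^2)$, the last term of (A.9) is $o(h^3)$ in general, and $O(h^4)$ when $\dot\Gamma$ is Lipschitz.

(b) The law of large numbers and the central limit theorem give

$$\sqrt n\,\Sigma_n^{-1}\xi_n=\sqrt n\,A^{-1}\xi_n+o_P(1)\xrightarrow{\mathcal L}N(0,A^{-1}BA^{-1}).$$

Let $\eta_n=n^{-1/2}\sum_iV_i^\top\varepsilon_i$. By Theorem 1,

$$\sqrt n(\hat\beta-\beta_0)-\sqrt n\,\Sigma_n^{-1}\xi_n=A_n^{-1}(\sqrt n\,b_h-\eta_n)+o_P(1).$$

Thus (5) holds if and only if $\sqrt n\,b_h-\eta_n\to0$ in probability. Now $\sqrt n\,b_h$ is nonrandom, while $\eta_n$ converges in law to $N\{0,\operatorname{cov}(V_1^\top\varepsilon_1)\}$. Their difference tends to 0 exactly when this covariance is 0 and $\sqrt n\,b_h\to0$. The last assertion follows from (a) and condition 2. ∎
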